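# A Short Proof of the Ngai–Penot Theorem on Semismoothness and Directional Approximate Starshapedness

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ngai and Penot proved that a lower semicontinuous function on a Banach space is directionally approximately starshaped at any point where it is finite, radially continuous and semismooth for a multi-valuable subdifferential. We deduce this theorem from a single Lipschitz estimate along rays, using only the definitions of its hypotheses. On the domain of the function, the argument also gives the reverse inequality.

**Key words:** *approximate starshapedness, mean value inequality, semismoothness, subdifferential, submonotonicity*

**Mathematics Subject Classification:** *49J52, 46N10, 90C30*

## 1 Introduction

Semismoothness was introduced by Mifflin [8] for locally Lipschitzian functions and has become a basic assumption for nonsmooth Newton methods [12]. Ngai and Penot [10] extended it to lower semicontinuous functions on a Banach space. They compared it with directional approximate starshapedness, a one-point relative of approximate convexity [9] which was later used in the calculus of differences of functions [1, 11]. Their main result, [10, Thm 6.4], states that the first property implies the second when the function is radially continuous at the point and the subdifferential is multi-valuable. The last condition means that the multidirectional mean value inequality of Clarke and Ledyaev [3] holds. The aim of this note is to give a simpler proof under the same hypotheses.

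The proof in [10] contains three mean value arguments. The first estimates the lower directional derivative by a refined mean value theorem on a segment, which itself has to be drawn from the multidirectional one. The second estimates the upper directional derivative; it needs a chain of interdependent constants and a discussion of signs. These two arguments form [10, Lemma 3.1] and lead to the existence of the directional derivative [10, Lemma 3.7]. The third compares that derivative with the increments of the function away from the base point.

We use one mean value argument and no derivative. Lemma 3.2 shows that, along rays, the function differs from a linear one by a function with a small Lipschitz constant. The theorem (Theorem 4.2 below) then follows from an algebraic identity. The resulting estimate is two-sided, so it also gives [10, Cor. 6.7] without the directional Lipschitz assumption made there.

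One device is borrowed from the proof of [10, Lemma 3.1(b)]: the mean value inequality is applied with a small ball as target and is tested in a radial direction. There it serves for one long step away from the base point. Our observation is that, for a step which is short compared with its distance to the base point, the device works inwards as well as outwards and needs no tuning of constants. Short steps can then be chained.

For a locally Lipschitzian function and the Clarke subdifferential, Lemma 3.2 is immediate from Lebourg's theorem [7]; compare [8, Lemma 2]. The lemma is also akin to the criteria for monotonicity along trajectories in [4, Chap. 4]. Lassonde [5, 6] obtained related links between radial derivatives and subdifferentials of lower semicontinuous functions, under different axioms. We know of no earlier proof of the full theorem other than the original one.

Section 5 is not needed for the main theorem. It recovers the summarizing statement [10, Thm 6.8], after the necessary removal of a nonemptiness requirement from the definition of submonotonicity.

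## 2 Preliminaries

Let $X$ be a real Banach space with dual $X^*$, closed unit ball $B_X$ and unit sphere $S_X$. Open balls are written $B(x,\rho)$. Let $\mathcal S(X)$ be the set of lower semicontinuous functions $f:X\to\mathbb R\cup\{+\infty\}$, and let $\operatorname{dom}f$ be the set where $f$ is finite. A point $x_0\in X$ is fixed throughout. For $u\in S_X$ and $\delta>0$ we put

$$C(u,\delta):=\{x_0+sv:\ s\in(0,\delta),\ v\in B(u,\delta)\}.$$

A function $f$ finite at $x_0$ is *radially continuous at* $x_0$ if $f(x_0+t(x-x_0))\to f(x_0)$ as $t\to0_+$, for every $x\in\operatorname{dom}f$.

A subdifferential $\partial$ associates a set $\partial f(x)\subset X^*$ with each function $f$ and point $x$. The only property of $\partial$ used in our proof is the following one, which is the hypothesis made in [10, Thm 6.4]. We write $[\bar x,Y]$ for the union of the segments $[\bar x,y]$ with $y\in Y$.

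**Definition 2.1** ([10]). The subdifferential $\partial$ is *multi-valuable* for $X$ if the following holds. Let $Y\subset X$ be nonempty, bounded, closed and convex, and let $\bar x\in X\setminus Y$. Let $f\in\mathcal S(X)$ be finite at $\bar x$ and bounded below on $[\bar x,Y]+\sigma B_X$ for some $\sigma>0$. Then, for every $\gamma>0$ and every real $r\le\lim_{s\to0_+}\inf f(Y+sB_X)$, there are $z\in[\bar x,Y]+\gamma B_X$ and $z^*\in\partial f(z)$ with

$$r-f(\bar x)<\langle z^*,y-\bar x\rangle+\gamma\|y-\bar x\|\qquad\forall y\in Y.\tag{2.1}$$

Examples are the Clarke–Rockafellar subdifferential on any Banach space and the Fréchet subdifferential on an Asplund space; see [10, Section 2] and [15].

## 3 Semismoothness

**Definition 3.1** ([8, 10]). A function $f$ finite at $x_0$ is *$\partial$-semismooth at* $x_0$ if $(\langle x_n^*,u_n\rangle)$ has a finite limit whenever $(t_n)\to0_+$, $(u_n)\to u\in S_X$ and $x_n^*\in\partial f(x_0+t_nu_n)$.

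Interlacing two such sequences shows that the limit depends only on $u$. Call it $\lambda$, and set $\lambda:=0$ if there is no such sequence for $u$. Then, for each $\varepsilon>0$, there is $\delta\in(0,1/2)$ such that, with $V:=B(u,\delta)$,

$$|\langle z^*,w\rangle-\lambda|\le\varepsilon\qquad\forall c\in(0,\delta),\ w\in V,\ z^*\in\partial f(x_0+cw).\tag{3.1}$$

Otherwise, taking $\delta=1/n$, one would get a sequence as in Definition 3.1 whose limit is not $\lambda$.

The next lemma integrates (3.1) along rays. No order is imposed on $a$ and $b$, and infinite values of $f$ are allowed.

**Lemma 3.2.** *Let $\partial$ be multi-valuable for $X$ and let $f\in\mathcal S(X)$. Suppose that (3.1) holds for some open set $V\subset X\setminus\{0\}$, some $\lambda\in\mathbb R$ and some $\varepsilon,\delta>0$. Then*

$$f(x_0+bv)\le f(x_0+av)+\lambda(b-a)+\varepsilon|b-a|\qquad\forall v\in V,\ a,b\in(0,\delta).\tag{3.2}$$

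*Proof.* Fix $v\in V$, write $x_c:=x_0+cv$, and put $h:=b-a$. Inequalities (3.2) for consecutive steps of the same sign can be chained. Cutting the interval between $a$ and $b$ into equal parts, we may therefore assume that

$$0<|h|\le\tfrac12\min(a,b).\tag{3.3}$$

We may also assume that $f(x_a)<+\infty$.

Take a real number $r<f(x_b)$ and set $Y:=x_b+\gamma B_X$. For all small $\gamma>0$ we have $x_a\notin Y$ and, by lower semicontinuity, $f>r$ on $Y+\gamma B_X$. Since $[x_a,x_b]$ is compact, for small $\gamma$ the function $f$ is also bounded below on $[x_a,x_b]+2\gamma B_X$, a set which contains $[x_a,Y]+\gamma B_X$. Thus Definition 2.1, with $\bar x:=x_a$, gives a point

$$z=x_c+e,\qquad c\text{ between }a\text{ and }b,\qquad\|e\|\le2\gamma,$$

and some $z^*\in\partial f(z)$ satisfying (2.1).

Put $w:=v+e/c$, so that $z=x_0+cw$. As $\|w-v\|\le2\gamma/\min(a,b)$, we have $w\in V$ for small $\gamma$. By (3.3), $|h|/c\le1/2$, and so

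$$y:=x_a+hw=x_b+(h/c)e\in Y.$$

Using this $y$ in (2.1), and then (3.1), we obtain

$$r-f(x_a)<h\langle z^*,w\rangle+\gamma|h|\|w\|\le\lambda h+\varepsilon|h|+\gamma|h|\|w\|.$$

Let $\gamma\to0_+$, so that $w\to v$, and then let $r$ increase to $f(x_b)$. This gives (3.2). □

## 4 Approximate Starshapedness

**Definition 4.1** ([10]). A function $f$ finite at $x_0$ is *directionally approximately starshaped at* $x_0$ if, for all $u\in S_X$ and $\varepsilon>0$, there is $\delta>0$ such that

$$f((1-t)x_0+tx)\le(1-t)f(x_0)+tf(x)+\varepsilon t(1-t)\|x-x_0\|\tag{4.1}$$

for all $x\in C(u,\delta)$ and $t\in[0,1]$. It is *directionally approximately straight at* $x_0$ if $\delta$ can be chosen so that $f$ is finite on $C(u,\delta)$ and, for the same $x$ and $t$,

$$|f((1-t)x_0+tx)-(1-t)f(x_0)-tf(x)|\le\varepsilon t(1-t)\|x-x_0\|.\tag{4.2}$$

The first assertion below is the theorem of Ngai and Penot.

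**Theorem 4.2.** *Let $\partial$ be multi-valuable for $X$. If $f\in\mathcal S(X)$ is finite at $x_0$, radially continuous at $x_0$ and $\partial$-semismooth at $x_0$, then it is directionally approximately starshaped at $x_0$.*

*More precisely, for all $u\in S_X$ and $\varepsilon>0$ there is $\delta>0$ such that (4.2) holds for all $x\in C(u,\delta)\cap\operatorname{dom}f$ and $t\in[0,1]$. In particular, if $f$ is also finite near $x_0$, it is directionally approximately straight at $x_0$.*

*Proof.* Since (4.1) is trivial when $f(x)=+\infty$, it suffices to prove the assertion about (4.2). Given $u$ and $\varepsilon$, choose $\lambda$ and $\delta\in(0,1/2)$ so that (3.1) holds with $V:=B(u,\delta)$ and with $\varepsilon/4$ in place of $\varepsilon$. Let $x=x_0+sv\in\operatorname{dom}f$, where $s\in(0,\delta)$ and $v\in V$, and set

$$g(a):=f(x_0+av)-\lambda a,\qquad a\in[0,s].$$

As $g(s)$ is finite, Lemma 3.2 shows that $g$ is finite and $(\varepsilon/4)$-Lipschitzian on $(0,s]$. By radial continuity the same is true on $[0,s]$. Now

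$$f((1-t)x_0+tx)-(1-t)f(x_0)-tf(x)=(1-t)\big(g(ts)-g(0)\big)+t\big(g(ts)-g(s)\big).$$

Each of the two terms on the right has absolute value at most $\varepsilon t(1-t)s/4$. Since $\|v\|\ge1/2$, we have $s\le2\|x-x_0\|$, and (4.2) follows. □

**Example 4.3.** Let $f$ be the indicator function of $\mathbb R\times\mathbb R_+$ in $\mathbb R^2$, let $x_0:=0$, and let $\partial$ be the Clarke–Rockafellar subdifferential. Then $\langle x^*,x\rangle=0$ whenever $x^*\in\partial f(x)$, so Theorem 4.2 applies. For $u:=(1,0)$, every set $C(u,\delta)$ contains points where $f=0$ and points where $f=+\infty$. Hence the restriction to $\operatorname{dom}f$ in the two-sided estimate is needed. Moreover, $f(tv)/t$ has no limit as $(t,v)\to(0_+,u)$. The proof above thus covers cases in which the directional derivative used in [10] does not exist.

## 5 Relationships with Directional Subconvexity

We now derive [10, Thm 6.8], which requires more notation. For an extended-real-valued function $f$ finite at $x$, set

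$$f^!(x,u):=\liminf_{(t,v)\to(0_+,u)}\frac{f(x+tv)-f(x)}t,$$

and, if $f\in\mathcal S(X)$,

$$f^\uparrow(x,u):=\sup_{\rho>0}\ \limsup_{\substack{(t,y)\to(0_+,x)\\ f(y)\to f(x)}}\ \inf_{v\in B(u,\rho)}\frac{f(y+tv)-f(y)}t.$$

The sets $\partial^!f(x)$ and $\partial^\uparrow f(x)$ consist of the $x^*\in X^*$ majorized by $f^!(x,\cdot)$ and $f^\uparrow(x,\cdot)$ respectively. They are empty when $f(x)$ is infinite. One calls $f$ *$\partial^\uparrow$-regular around* $x_0$ if the two sets coincide on a neighborhood of $x_0$.

For $f$ finite and continuous at $x_0$, put

$$f^0(x_0,u):=\limsup_{(t,y,v)\to(0_+,x_0,u)}\frac{f(y+tv)-f(y)}t.$$

Such a function is *directionally Lipschitzian around* $x_0$ if $f^0(x_0,u)<+\infty$ for some $u\in X$. It is *directionally stable at* $x_0$ if for each $u\in S_X$ there are $k,\delta>0$ with

$$|f(x_0+tv)-f(x_0+tu)|\le kt\qquad\forall t\in(0,\delta),\ v\in B(u,\delta).\tag{5.1}$$

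We use two classical facts due to Rockafellar.

**Theorem 5.1** ([13, Thms 3 and 4]; see also [2, Section 2.9]). *Let $f\in\mathcal S(X)$ be finite and continuous at $x_0$. If $\partial^\uparrow f(x_0)$ is nonempty, its support function is $f^\uparrow(x_0,\cdot)$. If $f$ is directionally Lipschitzian around $x_0$, then $f^0(x_0,\cdot)=f^\uparrow(x_0,\cdot)$ on the interior of $\{u:f^\uparrow(x_0,u)<+\infty\}$.*

**Definition 5.2.** A multimapping $M:X\rightrightarrows X^*$ is *directionally submonotone at* $x_0$ if, for all $u\in S_X$ and $\varepsilon>0$, there is $\delta>0$ with

$$\langle x^*-x_0^*,x-x_0\rangle\ge-\varepsilon\|x-x_0\|\qquad\forall x\in C(u,\delta),\ x^*\in M(x),\ x_0^*\in M(x_0).$$

When $M=\partial^!f$ has this property, $f$ is *directionally $\partial^!$-subconvex at* $x_0$.

**Remark 5.3.** In [10, Def. 4.1] the set $M(x_0)$ is also required to be nonempty. This requirement must be dropped for [10, Thm 6.8] to hold. Indeed, $f(x):=-|x|$ on $\mathbb R$ satisfies (b) and (e) below at $0$, whereas $\partial^!f(0)=\varnothing$. The point has no bearing on Theorem 4.2.

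**Theorem 5.4.** *Let $\partial$ be multi-valuable for $X$. Let $f\in\mathcal S(X)$ be finite and radially continuous at $x_0$, with $\partial^!f\subset\partial f\subset\partial^\uparrow f$. Consider the following properties at $x_0$, with submonotonicity understood as in Definition 5.2:*

(a) *$f$ is $\partial$-semismooth;*

(b) *$f$ is directionally approximately starshaped;*

(c) *$f$ is directionally $\partial^!$-subconvex;*

(d) *$\partial^!f$ and $\partial^!(-f)$ are directionally submonotone;*

(e) *$f$ is directionally approximately straight.*

*Then* (a)⇒(b)⇒(c), (e)⇒(b) *and* (e)⇒(d)⇒(c).

*Suppose in addition that $f$ is continuous and directionally stable at $x_0$, that it is directionally Lipschitzian and $\partial^\uparrow$-regular around $x_0$, and that $\partial^\uparrow f(x_0)\ne\varnothing$. Then $\partial^!f(x_0)$ is bounded and the five properties are equivalent.*

Conditions (c′) and (d′) of [10] are (c) and (d) together with the boundedness of $\partial^!f(x_0)$, so they are included in this equivalence.

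*Proof.* Theorem 4.2 gives (a)⇒(b), and (e)⇒(b) and (d)⇒(c) are trivial. For (b)⇒(c) we repeat the argument of [10, Lemma 6.2]. Suppose that (4.1) holds at $x$ for all $t\in[0,1]$, and let $x^*\in\partial^!f(x)$ and $x_0^*\in\partial^!f(x_0)$. Taking difference quotients in (4.1) at $t=0$ and at $t=1$ gives

$$\langle x_0^*,x-x_0\rangle\le f(x)-f(x_0)+\varepsilon\|x-x_0\|,$$

$$\langle x^*,x_0-x\rangle\le f(x_0)-f(x)+\varepsilon\|x-x_0\|.$$

Their sum yields (c). No semicontinuity was used, so under (e) the argument applies to both $f$ and $-f$ and gives (d).

Now make the additional assumptions, and put $K:=\partial^!f(x_0)=\partial^\uparrow f(x_0)$. Since $f$ is finite near $x_0$, Theorem 4.2 gives (a)⇒(e). It remains to show that $K$ is bounded and that (c)⇒(a).

Given $u\in S_X$, take $k,\delta$ as in (5.1) and $q\in(0,1)$ with $qu\in B(u,\delta)$. For small $t>0$, continuity at $x_0$ and (5.1) give

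$$f(x_0+tu)-f(x_0)=\sum_{n\ge0}\big(f(x_0+q^ntu)-f(x_0+q^{n+1}tu)\big)\le\frac{kt}{1-q}.$$

Hence $\langle x_0^*,u\rangle\le k/(1-q)$ for all $x_0^*\in K$. As $u$ is arbitrary, $K$ is bounded by the uniform boundedness principle. By Theorem 5.1, $f^\uparrow(x_0,\cdot)$ is then finite everywhere and

$$f^0(x_0,u)=\sup_{x_0^*\in K}\langle x_0^*,u\rangle\in\mathbb R\qquad\forall u\in X.$$

Assume (c), and let $(t_n)\to0_+$, $(u_n)\to u\in S_X$, $x_n:=x_0+t_nu_n$ and $x_n^*\in\partial f(x_n)$. By regularity, $x_n^*\in\partial^!f(x_n)$ for large $n$. Therefore

$$\limsup_n\langle x_n^*,u_n\rangle\le\limsup_n f^!(x_n,u_n)\le f^0(x_0,u)=\sup_{x_0^*\in K}\langle x_0^*,u\rangle\le\liminf_n\langle x_n^*,u_n\rangle.$$

The second inequality comes from the definition of $f^0$, and the last one from (c). Thus $(\langle x_n^*,u_n\rangle)$ has a finite limit, which is (a). □

The final comparison of upper and lower limits is the one used in [10, Prop. 5.3]. In the Lipschitzian case, the link between submonotonicity and semismoothness goes back to Spingarn [14].

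## References

[1] R.I. Boţ and D.-M. Nechita, On the Dini-Hadamard subdifferential of the difference of two functions, arXiv:1004.3136, 2010.

[2] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[3] F.H. Clarke and Yu.S. Ledyaev, Mean value inequalities in Hilbert space, *Trans. Amer. Math. Soc.* 344 (1994) 307–324.

[4] F.H. Clarke, Yu.S. Ledyaev, R.J. Stern and P.R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer, New York, 1998.

[5] M. Lassonde, Subderivative-subdifferential duality formula, arXiv:1611.04045, 2016.

[6] M. Lassonde, Upper semismooth functions and the subdifferential determination property, arXiv:1703.03069, 2017.

[7] G. Lebourg, Generic differentiability of Lipschitzian functions, *Trans. Amer. Math. Soc.* 256 (1979) 125–144.

[8] R. Mifflin, Semismooth and semiconvex functions in constrained optimization, *SIAM J. Control Optim.* 15 (1977) 959–972.

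[9] H.V. Ngai, D.T. Luc and M. Théra, Approximate convex functions, *J. Nonlinear Convex Anal.* 1 (2000) 155–176.

[10] H.V. Ngai and J.-P. Penot, Semismoothness and directional subconvexity of functions, *Pacific J. Optim.* 3 (2007) 323–344.

[11] J.-P. Penot, The directional subdifferential of the difference of two convex functions, *J. Global Optim.* 49 (2011) 505–519.

[12] L. Qi and J. Sun, A nonsmooth version of Newton's method, *Math. Program.* 58 (1993) 353–367.

[13] R.T. Rockafellar, Generalized directional derivatives and subgradients of nonconvex functions, *Canad. J. Math.* 32 (1980) 257–280.

[14] J.E. Spingarn, Submonotone subdifferentials of Lipschitz functions, *Trans. Amer. Math. Soc.* 264 (1981) 77–89.

[15] Q.J. Zhu, The equivalence of several basic theorems for subdifferentials, *Set-Valued Anal.* 6 (1998) 171–185.
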